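\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of In-Context Learning in Two-Layer Masked Transformers with Unstructured Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can solve a regression task from examples placed in their prompt, an ability known as in-context learning (ICL). Xing et al.\ \cite{xing} show that two attention layers with a look-ahead mask can do so without positional encoding, even when each input $x_i$ and its label $y_i$ occupy different tokens. With $D$ examples in dimension $d$, their error is $\cO_p(\sqrt{d/\log D})$. This paper gives a short, self-contained proof of that theorem with explicit constants. It rests on two facts: (1) after the first layer, two distinct tokens interact with a weight that depends only on the later position, and (2) one second-moment identity controls both the signal and the cross terms. The same facts show that the rate is sharp: the mean squared error is asymptotic to $2(d+1)/\log D$.
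\end{abstract}

\section{Introduction}

Large language models can pick up a new task from a few demonstrations while their weights stay fixed. Linear regression is a standard test case for explaining this behavior \cite{garg}. Much of the theory, e.g., \cite{zhang,ahn}, stores each example $(x_i,y_i)$ in one token. A single linear attention layer can then form $\sum_i y_ix_i^\top x_q$ and use it to predict the label of a query $x_q$.

Xing et al.\ \cite{xing} study the ``unstructured'' prompt
\[
E_2=\begin{bmatrix}
x_1&0&x_2&0&\cdots&x_D&0&x_q\\
0&y_1&0&y_2&\cdots&0&y_D&0
\end{bmatrix},
\]
where only the order of the tokens says which label belongs to which input. Their main result, \cite[Theorem 2]{xing}, is that uniform masked attention followed by linear attention still predicts $y_q$. The only proof we know is the original one, and we improve two aspects of it.

\paragraph{Expansion of the prediction} The original proof writes out the second-layer attention scores, splits them into two vectors, multiplies by the values column by column, and collects the coefficients of the diagonal and cross terms separately. If one multiplies the keys by the values first, all these coefficients become values of one function of one variable, which is read off in a line.

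\paragraph{Control of the approximations} The original proof estimates the variance of the cross terms by a dedicated calculation. It leaves the other remainders unquantified, and it does not prove that the diagonal sum is close to $y_q$. One identity handles all of these, apart from a single explicit term in which the query attends to itself.

\medskip
The results of this paper are the following.
\begin{itemize}
\item We prove \cite[Theorem 2]{xing} for the same data and weights, with each approximation replaced by an inequality valid for all $d\ge1$ and $D\ge2$. The whole proof is Appendix \ref{app:main}. We also find the leading constant of the error. (Section \ref{sec:two})
\item As complements, we give brief proofs that one layer fails, and that inputs already matched by positional encoding (PE) give mean squared error $\cO(d/D)$. The main proof uses neither. (Sections \ref{sec:one} and \ref{sec:pe})
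\end{itemize}

The transformer construction, the split into diagonal and cross terms, and the use of a second moment for the latter are due to \cite{xing}. Our contribution is the shorter derivation and the sharper estimates.

\section{Related Works}

\paragraph{Theoretical studies} For one example per token, linear attention is connected to a step of gradient descent in \cite{oswald,ahn,zhang}. Li et al.\ \cite{li24,li25} study estimators that give each example its own weight, and \cite{li25} contains an exact formula for their risk. Our Lemma \ref{lem:moment} is a routine Gaussian computation of the same kind, and for diagonal weight matrices it is known from that line of work. We need a full matrix because the first layer also pairs $x_i$ with $y_j$ for $j\ne i$.

\paragraph{Transformer architecture} Multiplying keys by values before applying the query is the reordering behind efficient linear attention \cite{kath}. Haviv et al.\ \cite{haviv} observe that masked models acquire positional information without PE. Uniform masked attention is the Ces\`aro matrix, a description that Chowdhury \cite{chow} uses to study position bias. It is classical that the entries of its Gram matrices depend only on the larger index \cite{bhs}; we apply this fact to the prompt $E_2$. When PE is available, a first layer that merges $x_i$ and $y_i$ into one token already appears in \cite[Proposition 3]{oswald}.

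\section{Notations and Architecture}

We work in the setting of \cite{xing} and write $N=2D+1$ for the number of tokens.

\paragraph{Data} The vectors $x_1,\dots,x_D,x_q\sim\mathcal N(0,I_d)$ and $\theta\sim\mathcal N(0,I_d/d)$ are independent. The labels are $y_i=x_i^\top\theta$ and $y_q=x_q^\top\theta$, so $\E y_q^2=1$.

\paragraph{Transformer architecture} With no input embedding and no PE, the first layer returns
\[
O=E_2+W_{V,1}E_2\,\phi\big(E_2^\top W_{KQ,1}E_2+M\big).
\]
Here $\phi$ applies softmax to each column, and the mask has $M_{st}=0$ for $s\le t$ and $M_{st}=-\infty$ for $s>t$. The second layer is linear attention with key--query matrix $\diag(I_d,0)/\log D$ and query $(x_q,0)$. Its values are the last row of $O$, so
\begin{equation}\label{eq:pred}
\widehat y_q=\frac1{\log D}\,O_{d+1,:}\,O^\top\begin{bmatrix}x_q\\0\end{bmatrix}.
\end{equation}
This is the predictor in the statement of \cite[Theorem 2]{xing}. The appendix of \cite{xing} takes the last column of $O$ as the query instead, and Proposition \ref{prop:sharp} covers that version.

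\section{Two Layers + Attention Mask}

This section compares one layer with two, in the absence of PE. Theorems \ref{thm:one} and \ref{thm:main} carry the same numbers as in \cite{xing}.

\subsection{Why One Layer Fails}\label{sec:one}

A single layer averages over the input tokens and over the label tokens without pairing them. In the limit, neither average distinguishes $\theta$ from $-\theta$.

\begin{theorem}[Failure of one layer]\label{thm:one}
Fix $d$ and $\beta>0$. Take $W_{V,1}=I_{d+1}$ and $W_{KQ,1}=\left[\begin{smallmatrix}A&0\\b^\top&0\end{smallmatrix}\right]$, with or without the mask. Let $(A_D,b_D)$ minimize $\E(O_{d+1,N}-y_q)^2$ over $\|A\|,\|b\|\le\beta$. As $D\to\infty$, the minimum tends to $1$ and $b_D\to0$.
\end{theorem}

Appendix \ref{app:one} proves this by combining the sign symmetry, which is the idea of \cite{xing}, with Fatou's lemma.

\subsection{Why Two Layers Succeed}\label{sec:two}

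Under the mask, uniform attention adds to each token the average of the tokens up to it. Each label token thereby receives a small multiple of its own input, and the second layer adds up these weak signals.

\begin{theorem}[ICL with two layers and a mask]\label{thm:main}
Let $d\ge1$, $D\ge2$, $W_{KQ,1}=0$ and $W_{V,1}=I_{d+1}$. The first layer returns
\begin{equation}\label{eq:first}
O=\begin{bmatrix}
2x_1&\frac12x_1&\frac13x_1+\frac43x_2&\frac14x_1+\frac14x_2&\cdots\\[2pt]
0&\frac32y_1&\frac13y_1&\frac14y_1+\frac54y_2&\cdots
\end{bmatrix},
\end{equation}
and the prediction \eqref{eq:pred} satisfies
\begin{equation}\label{eq:main}
\widehat y_q=\frac{x_q^\top}{\log D}\left(\sum_{i=1}^D\Big(\frac1i-\frac1{2D}\Big)x_ix_i^\top\right)\theta+\frac{\epsilon+\rho_1}{\log D}
=y_q+\frac{\epsilon+\rho_1+\rho_2}{\log D}.
\end{equation}
Here $\epsilon$ is a fixed linear combination of the cross terms $x_q^\top x_ix_j^\top\theta$ with $i\ne j$, and
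\[
\E\epsilon^2\le8(d+1)\log D,\qquad
\E\rho_1^2\le(d+2)\Big(1+\frac d{4D}\Big),\qquad
\E\rho_2^2\le2(d+1).
\]
In particular, $\epsilon/\log D=\cO_p(\sqrt{d/\log D})$.
\end{theorem}

The terms $\rho_1/\log D$ and $\rho_2/\log D$ are the errors in the two ``$\approx$'' signs of \cite[Theorem 2]{xing}. Once $D\ge d$, both are $\cO_p(\sqrt d/\log D)$, which is of lower order.

The proof is in Appendix \ref{app:main}. Its key step is that \eqref{eq:pred} depends on $O$ only through $OO^\top$, where tokens $s<t$ interact with weight $1/t+\sum_{r=t}^Nr^{-2}$. The weights of the pairs $(x_i,y_i)$ add up to about $\log D$, and the squares of all input--label weights add up to $\cO(\log D)$. The signal therefore has size $\log D$ and the noise has size $\sqrt{d\log D}$.

The same calculation yields two further facts, proved in Appendix \ref{app:sharp}.

\begin{proposition}[Sharp rate and choice of query]\label{prop:sharp}
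In the setting of Theorem \ref{thm:main}, let $d\le D$. The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] $\displaystyle \E(\widehat y_q-y_q)^2=\frac{2(d+1)}{\log D}+\cO\Big(\frac d{\log^2D}\Big)$.
\item[(b)] Let $\widetilde y_q$ be the output of the same second layer with query $O_{:,N}$, with or without the residual term $O_{d+1,N}$. Then
\[
\E|\widetilde y_q-\widehat y_q|=\cO\left(\sqrt{\frac dD\Big(1+\frac d{\log D}\Big)}\right).
\]
\end{enumerate}
\end{proposition}

Thus $\widetilde y_q-y_q=\cO_p(\sqrt{d/\log D})$ as well. For $d\le D/\log D$, the difference in (b) is $\cO_p(\sqrt d/\log D)$, so \eqref{eq:main} holds for $\widetilde y_q$ with remainders of the same order in probability.

\begin{remark}
Part (a) shows that the logarithmic rate is a property of these weights, so no other analysis of them can improve it.
\end{remark}

\section{Positional Encoding}\label{sec:pe}

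If the first layer has matched each $x_i$ with its $y_i$, the cross terms disappear. Theorem 6 of \cite{xing} starts from such an input $E\in\mathbb R^{p\times N}$:
\[
E_{:,2i-1}=(v+1)\left(W_{in}\begin{bmatrix}x_i\\0\end{bmatrix}+p_i\right),\qquad
E_{:,2i}=W_{in}\begin{bmatrix}\frac v2x_i\\[2pt](\frac v2+1)y_i\end{bmatrix}+(v+1)p_i.
\]
Here $x_{D+1}=x_q$, the embedding is $W_{in}\in\mathbb R^{p\times(d+1)}$, and $p_i=ce_i$ is a multiple of the $i$th coordinate vector. We assume $v\notin\{0,-1,-2\}$, since these values remove the matching, the query and the labels, respectively.

\begin{theorem}[ICL from matched tokens]\label{thm:pe}
Let $p>\max(D,d)$. There are an embedding $W_{in}$ and a linear attention predictor $\widehat y_q=u^\top EE^\top W_{KQ}E_{:,N}$ with $\E(\widehat y_q-y_q)^2\le2(d+1)/D$. If $p\ge D+d+2$, the value $(d+1)/D$ is attained by an embedding with orthonormal columns.
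\end{theorem}

The proof is in Appendix \ref{app:pe}. As in the proof in \cite{xing}, choosing $W_{in}$ is part of the construction. Our choice differs from theirs: it is orthogonal to the PE when there is room, and large relative to the PE otherwise.

\section{Conclusions}

The two-layer theorem of \cite{xing} follows from one entry of a Gram matrix and one second-moment identity. These also give the sharp error $2(d+1)/\log D$, compared with $(d+1)/D$ for matched tokens.

Our argument uses a first layer whose attention does not depend on the data and a second layer that is linear. It does not address training, a softmax second layer, or the first-layer matching results in \cite[Theorems 3--5]{xing}. A natural next question is how far a data-dependent first layer can improve the logarithmic rate without PE.

\newpage
\appendix

\noindent The appendix has three parts:
\begin{itemize}
\item Section \ref{app:one}: the lower bound for one layer.
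\item Section \ref{app:two}: the main theorem and its refinements, independent of the other two parts.
\item Section \ref{app:pe}: the bound for matched tokens.
\end{itemize}

\section{One Layer without PE}\label{app:one}

We use the uniform strong law of large numbers \cite[Theorem 2]{jennrich}. Let $x_1,x_2,\dots$ be i.i.d. Suppose $g(x,a)$ is measurable in $x$, is continuous in $a$ on a compact subset of Euclidean space, and has $\E\sup_a|g(x_1,a)|<\infty$. Then, almost surely, $D^{-1}\sum_{i\le D}g(x_i,a)\to\E g(x_1,a)$ uniformly in $a$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
The mask does not affect the last column. In both cases,
\[
O_{d+1,N}=\frac{\sum_iy_ie^{y_ib^\top x_q}}{e^{x_q^\top Ax_q}+\sum_ie^{x_i^\top Ax_q}+\sum_ie^{y_ib^\top x_q}}.
\]
This is at most $\max_i|y_i|$ in absolute value, so the risk is continuous in $(A,b)$ and minimizers exist. At $A=0$, $b=0$ the risk is $1+D/N^2$. Hence the minimum has limit superior at most $1$.

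Consider any subsequence on which $(A_D,b_D)$ converges, say to $(A,b)$. Condition on $(\theta,x_q)$, and put $s=b^\top x_q$ and $\sigma=\|\theta\|$. Each summand is bounded, uniformly in the parameters, by $c'e^{c'\|x_i\|}$ for some $c'=c'(\theta,x_q,\beta)$. The uniform strong law therefore gives, along the subsequence,
\[
O_{d+1,N}\longrightarrow h:=\frac{\sigma^2s\,e^{\sigma^2s^2/2}}{e^{\|Ax_q\|^2/2}+e^{\sigma^2s^2/2}}\qquad\text{almost surely}.
\]
The limit satisfies $|h|\le\sigma^2|s|$ and is even in $\theta$, whereas $y_q$ is odd in $\theta$. By Fatou's lemma, the limit inferior of the risk is at least $\E(h-y_q)^2=1+\E h^2$. So the risk tends to $1$ along the subsequence and $h=0$ almost surely, which forces $b=0$. By compactness, both conclusions hold for the full sequence.
\end{proof}

\section{Two Layers without PE}\label{app:two}

\subsection{Theorem \ref{thm:main}}\label{app:main}

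Let $X=[x_1\ \cdots\ x_D]$. For a deterministic $D\times D$ matrix $B$, define
\[
Q(B)=\sum_{i,j}B_{ij}\,(x_q^\top x_i)\,y_j=x_q^\top XBX^\top\theta .
\]

\begin{lemma}\label{lem:moment}
For every $\alpha\in\mathbb R$,
\[
\E\big(Q(B)-\alpha y_q\big)^2=(\tr B-\alpha)^2+d\|B\|_F^2+\tr(B^2)\le(\tr B-\alpha)^2+(d+1)\|B\|_F^2.
\]
\end{lemma}

\begin{proof}
Averaging over $x_q$ and $\theta$ turns the left side into $\frac1d\E\|XBX^\top-\alpha I_d\|_F^2$. The entries of $XBX^\top$ are $g_a^\top Bg_b$, where the rows $g_1,\dots,g_d$ of $X$ are independent standard Gaussian vectors. Each of the $d(d-1)$ off-diagonal entries has second moment $\|B\|_F^2$. Each of the $d$ diagonal entries has mean $\tr B$ and variance $2\|\frac12(B+B^\top)\|_F^2=\|B\|_F^2+\tr(B^2)$, as one sees by diagonalizing $B+B^\top$. Summing gives the identity, and $\tr(B^2)\le\|B\|_F^2$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
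\emph{The weights.} Since $W_{KQ,1}=0$, the attention matrix $C$ has $C_{st}=1/t$ for $s\le t$ and $C_{st}=0$ otherwise. Thus $O=E_2(I+C)$, which is \eqref{eq:first}. It follows that $OO^\top=E_2KE_2^\top$ with $K=I+C+C^\top+CC^\top$. For $s<t$,
\[
K_{st}=K_{ts}=k(t):=\frac1t+\sum_{r=t}^N\frac1{r^2}.
\]
Comparing the sum with $\int_t^Nr^{-2}\,dr$ gives
\begin{equation}\label{eq:k}
0\le k(t)-\Big(\frac2t-\frac1N\Big)\le\frac1{t^2}.
\end{equation}
In $E_2$, the entries $x_i$, $y_j$ and $x_q$ sit at the distinct positions $2i-1$, $2j$ and $N$. Hence \eqref{eq:pred} reads
\begin{equation}\label{eq:exact}
(\log D)\,\widehat y_q=Q(\Omega)+T,\qquad
\Omega_{ij}=k\big(\max(2i-1,2j)\big),\qquad
T=k(N)\|x_q\|^2\sum_jy_j.
\end{equation}
Write $\Omega=\Lambda+\Delta+\Omega_0$, where $\Omega_0$ is the off-diagonal part, $\Lambda=\diag(\frac1i-\frac1{2D})$, and $\Delta$ is the rest of the diagonal. Then \eqref{eq:main} holds with
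\[
\epsilon=Q(\Omega_0),\qquad \rho_1=Q(\Delta)+T,\qquad \rho_2=Q(\Lambda)-(\log D)\,y_q.
\]

\emph{The moments.} We apply Lemma \ref{lem:moment} to each of the three matrices.
\begin{itemize}
\item There are $2(m-1)$ pairs $i\ne j$ with $\max(i,j)=m\ge2$. By \eqref{eq:k}, each has $0\le\Omega_{ij}\le3/(2m-1)\le2/m$. So $\|\Omega_0\|_F^2\le\sum_{m=2}^D8/m\le8\log D$. As $\tr\Omega_0=0$, we get $\E\epsilon^2\le8(d+1)\log D$.

\item By \eqref{eq:k}, $0\le\Delta_{ii}\le\frac1{4i^2}+\frac1{2DN}\le\frac1{2i^2}$. So $\|\Delta\|_F\le\tr\Delta\le1$ and $\E Q(\Delta)^2\le d+2$. Also $k(N)\le\frac1{2D}$, so independence gives $\E T^2=k(N)^2d(d+2)D\le\frac{d(d+2)}{4D}$. The two second moments add, because $Q(\Delta)$ is odd in $x_q$ and $T$ is even. This is the bound on $\E\rho_1^2$.

\item We have $|\tr\Lambda-\log D|=|\sum_{i\le D}\frac1i-\frac12-\log D|\le\frac12$ and $\|\Lambda\|_F^2\le\frac{\pi^2}6$. So $\E\rho_2^2\le\frac14+\frac{\pi^2}6(d+1)\le2(d+1)$.
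\end{itemize}
The $\cO_p$ statement follows from Chebyshev's inequality.
\end{proof}

\subsection{Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) By \eqref{eq:exact}, parity in $x_q$ and Lemma \ref{lem:moment},
\[
(\log D)^2\,\E(\widehat y_q-y_q)^2=(\tr\Omega-\log D)^2+d\|\Omega\|_F^2+\tr(\Omega^2)+\E T^2.
\]
The bounds above show that the first term is $\cO(1)$ and the last is $\cO(d)$. With $m=\max(i,j)$, \eqref{eq:k} gives $\Omega_{ij}=m^{-1}+\cO(m^{-2}+D^{-1})$. Hence $\Omega_{ij}^2$ and $\Omega_{ij}\Omega_{ji}$ both equal $m^{-2}+\cO(m^{-3}+(mD)^{-1})$. There are $2m-1$ pairs for each $m\le D$, so $\|\Omega\|_F^2$ and $\tr(\Omega^2)$ both equal $2\log D+\cO(1)$.

(b) Put $\widehat\theta=O_{1:d,:}(O_{d+1,:})^\top/\log D$, so that $\widehat y_q=\widehat\theta^\top x_q$. As in \eqref{eq:exact},
\[
(\log D)\,\widehat\theta=X\Omega X^\top\theta+k(N)\Big(\sum_jy_j\Big)x_q.
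\]
The two terms are orthogonal in $L^2$. Their second moments are $\E Q(\Omega)^2$ and $k(N)^2Dd\le\E T^2$. Thus $\E\|\widehat\theta\|^2\le\E\widehat y_q^{\,2}$, which is $\cO(1+d/\log D)$ by (a).

The last column of $O$ is $(x_q+\bar x,\bar y)$, where $\bar x=(x_q+\sum_ix_i)/N$ and $\bar y=\sum_jy_j/N$. So $\widetilde y_q-\widehat y_q=\widehat\theta^\top\bar x$, plus $\bar y$ if the residual term is kept. Since $\E\|\bar x\|^2\le d/D$ and $\E\bar y^2\le1/D$, Cauchy--Schwarz gives the claim.
\end{proof}

\section{Matched Tokens with PE}\label{app:pe}

\begin{proof}[Proof of Theorem \ref{thm:pe}]
Take $W_{in}=\kappa U$, where $\kappa>0$ and $U$ has orthonormal columns. Let $R=U^\top/\kappa$, so that $RW_{in}=I_{d+1}$. Set
\[
W_{KQ}=R^\top\diag(I_d,0)R,\qquad u=\frac{4}{Dv(v+1)(v+2)}\,R^\top e_{d+1}.
\]
The prediction depends on $E$ only through $RE$. If $Rp_i=0$ for all $i\le D+1$, the columns of $RE$ are $(v+1)(x_i,0)$ and $(\frac v2x_i,(\frac v2+1)y_i)$. In that case $\widehat y_q=Q(I_D/D)$, whose risk is $(d+1)/D$ by Lemma \ref{lem:moment}.

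When $p\ge D+d+2$, we achieve this with $\kappa=1$ by taking the columns of $U$ orthogonal to all the $p_i$. In general, for fixed $d$, $D$ and $v$, the risk is a polynomial in the entries of the vectors $Rp_i=U^\top p_i/\kappa$. It therefore tends to $(d+1)/D$ as $\kappa\to\infty$, and it is at most $2(d+1)/D$ for large enough $\kappa$.
\end{proof}

\end{document}
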